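\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large Uniform Wasserstein quantisation and local cut points}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
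\end{center}

\begin{abstract}
We solve Steinerberger's Wasserstein transport problem on self-similar continua, and find that the answer is topological. Let $X$ be a compact, linearly connected, approximately self-similar space with an Ahlfors $s$-regular probability measure. The best $W_p$ rate that one sequence can achieve for all of its prefixes is $(\ell_p(N)/N)^{1/s}$, where
\[
\ell_p(N)=\begin{cases}
\log N&\text{if $p=\infty$ and $X$ has uncountably many local cut points,}\\
\sqrt{\log N}&\text{if $s\le p<\infty$ and $X$ contains a free arc,}\\
1&\text{otherwise.}
\end{cases}
\]
Thus the Sierpi\'nski gasket carries a sequence of optimal order in $W_\infty$, and the Vicsek tree does not. Without self-similarity, we prove that such a sequence exists exactly when the space has balanced binary subdivisions in which every set is described at a cost proportional to its perimeter. In particular, whenever some sequence has optimal order in $W_\infty$, a sequence of digital type does.
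\end{abstract}

\medskip
\noindent\textbf{2020 Mathematics Subject Classification.} 49Q22, 11K38, 28A80, 30L99.\\
\textbf{Keywords.} Wasserstein distance, transport partitions, irregularities of distribution, local cut points, digital sequences.

\section{Introduction}

\subsection{Steinerberger's problem on a continuum}
Let $\mu$ be an $s$-dimensional probability measure on a compact metric space $(X,\rho)$. For a sequence $(x_i)\subset X$, put $\mu_N:=\frac1N\sum_{i\le N}\delta_{x_i}$. We call the sequence \emph{$W_p$-optimal} if
\[
\sup_{N\in\N}N^{1/s}\,W_p(\mu_N,\mu)<\infty,
\]
where $W_p$ is the Wasserstein distance of order $1\le p\le\infty$. Steinerberger \cite[Problem 47]{St} asked whether such sequences exist on $[0,1]^d$. Gw\'o\'zd\'z \cite{Gw} constructed one for all $d\ge2$ and all $p$, while for $d=1$ there is none by a theorem of Graham \cite{Gr}.

These results leave open what the obstruction actually is. For a single $N$ there is none: every connected Ahlfors regular space can be cut into $N$ pieces of equal mass and diameter $O(N^{-1/s})$ \cite{GL}. The cube suggests that a sequence can do equally well as soon as $s>1$. We show that this is false and find the correct criterion.

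\begin{definition}
A \emph{regular continuum of dimension $s$} is a compact metric space $X$ with more than one point, together with a Borel probability measure $\mu$, such that for some $C$:
\begin{enumerate}
\item[(i)] $C^{-1}r^s\le\mu(B(x,r))\le Cr^s$ for all $x\in X$ and $0<r\le\diam X$;
\item[(ii)] any two points $x,y$ lie in a continuum of diameter at most $C\rho(x,y)$ (linear connectivity).
\end{enumerate}
It is \emph{approximately self-similar} \cite{BK} if there is $L_0\ge1$ such that each rescaled ball $(B(x,r),\rho/r)$, $r\le\diam X$, has an $L_0$-bi-Lipschitz map onto an open subset of $X$. We call these maps \emph{charts}.
\end{definition}

A point $x$ is a \emph{local cut point} if $U\setminus\{x\}$ is disconnected for some connected open $U\ni x$. A \emph{free arc} is an open subset of $X$ homeomorphic to $(0,1)$.

\subsection{Main results}

\begin{theorem}[Classification]\label{thm:main}
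Let $X$ be an approximately self-similar regular continuum of dimension $s$, and let $1\le p\le\infty$. Put
\[
\ell_p(N):=\begin{cases}
\log N&\text{if $p=\infty$ and $X$ has uncountably many local cut points,}\\
\sqrt{\log N}&\text{if $s\le p<\infty$ and $X$ contains a free arc,}\\
1&\text{otherwise.}
\end{cases}
\]
There are $c,C>0$ such that some sequence satisfies
\[
W_p(\mu_N,\mu)\le C\,(\ell_p(N)/N)^{1/s}\qquad\text{for all }N\ge2,
\]
and every sequence satisfies $W_p(\mu_N,\mu)\ge c\,(\ell_p(N)/N)^{1/s}$ for infinitely many $N$.

In particular, a $W_\infty$-optimal sequence exists if and only if $X$ has at most countably many local cut points.
\end{theorem}

\begin{corollary}[Examples]
For normalised Hausdorff measure, the factor $\ell_p(N)$ is as follows.
\[
\begin{array}{l|ccc}
 & p<s & s\le p<\infty & p=\infty\\ \hline
\text{compact connected Riemannian manifolds, } s\ge2 &1&1&1\\
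\text{Sierpi\'nski carpet, Menger sponge, Sierpi\'nski gasket} &1&1&1\\
\text{Vicsek tree} &1&1&\log N\\
\text{von Koch curve} &1&\sqrt{\log N}&\log N
\end{array}
\]
\end{corollary}
\begin{proof}
The manifolds, the carpet and the sponge have no local cut points. Those of the gasket are its countably many junction points. The Vicsek tree has uncountably many cut points and no free arc, and the von Koch curve is an arc.
\end{proof}

The next two theorems need no self-similarity. Every regular continuum has \emph{dyadic cubes} \cite{Ch}, \cite[Section 2]{GL}. After reindexing, these are nested finite Borel partitions $\cQ_0=\{X\},\cQ_1,\dots$ such that each $Q\in\cQ_j$ has diameter at most $2^{-j}\diam X$ and measure comparable to $2^{-js}$. Let $\cA_n$ be the family of unions of cubes of $\cQ_n$. The \emph{perimeter} of a set $A$ at level $n$ is
\[
P_n(A):=\#\{Q\in\cQ_n:\ Q\cap\partial A\ne\varnothing\}.
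\]
A \emph{hierarchy of depth $n$} is obtained by splitting $X$ into two nonempty members of $\cA_n$, splitting each of these again, and so on until single cubes remain. All sets that occur are its \emph{cells}. It is \emph{$C$-balanced} if any $C$ successive splittings at least halve the measure.

\begin{theorem}[Allocation theorem]\label{thm:alloc}
For a regular continuum of dimension $s$, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a $W_\infty$-optimal sequence.
\item[(ii)] There are a sequence and a constant $C$ such that, for each $N$, the space has a Borel partition $A_1,\dots,A_N$ with $\mu(A_i)=1/N$ and $A_i\subset B(x_i,CN^{-1/s})$.
\item[(iii)] There is $C$ such that for each $n$ some $C$-balanced hierarchy of depth $n$ has the following property. For every $A\in\cA_n\setminus\{\varnothing,X\}$, the function $\one_A$ is a signed sum of at most $CP_n(A)$ indicators of cells.
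\end{enumerate}
These conditions fail if $X$ has uncountably many local cut points. They hold if $X$ is annularly connected, meaning that for some $C$ any two points of $B(x,2r)\setminus B(x,r)$ lie in a continuum inside $B(x,Cr)\setminus B(x,r/C)$.
\end{theorem}

\begin{theorem}[Universal upper bounds]\label{thm:upper}
Every regular continuum of dimension $s$ carries a sequence such that, for all $N\ge2$,
\[
N\,W_p(\mu_N,\mu)^s\le C_p\cdot\begin{cases}1&(p<s),\\ \sqrt{\log N}&(s\le p<\infty),\\ \log N&(p=\infty).\end{cases}
\]
This sequence is $W_p$-optimal for every $p<\infty$ if $X$ is geodesic and $s>1$, or if $X$ is approximately self-similar and has no free arc.
\end{theorem}

\begin{proposition}[Obstruction]\label{prop:arc}
If a regular continuum of dimension $s$ contains a free arc and $p\ge s$, then every sequence satisfies $N\,W_p(\mu_N,\mu)^s\ge c\sqrt{\log N}$ for infinitely many $N$, where $c>0$ depends only on the space.
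\end{proposition}

\noindent This follows from a theorem of Hal\'asz; the reduction is given in Appendix \ref{app}.

\begin{remark}[Sharpness and scope]\label{rem:vol}
Any $N$ balls of radius $cN^{-1/s}$ cover at most half of the mass, so $W_p(\mu_N,\mu)\ge c'N^{-1/s}$ always. Linear connectivity is used throughout. For $s\le p<\infty$ on spaces that are not approximately self-similar, we do not obtain a full criterion.
\end{remark}

\subsection{Related work}
On the torus of dimension $d\ge2$, badly approximable Kronecker sequences are $W_2$-optimal by Brown--Steinerberger \cite{BS}, and $W_p$-optimal for all finite $p$ by Borda--Giannoni \cite{BG}. The case $p=\infty$ on the cube is due to Gw\'o\'zd\'z \cite{Gw}, and the sharp rates on the circle to Graham \cite{Gr}. Condition (ii) of Theorem \ref{thm:alloc} asks for the partitions of Gigante--Leopardi \cite{GL} to be centred on the prefixes of one sequence.

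The closest antecedent of our criterion is Schmidt's theorem \cite{Sch6} that a sequence in $[0,1]$ has bounded discrepancy on $[0,t)$ for at most countably many $t$; see also Tijdeman--Voorhoeve \cite{TV}. Our lower bound adapts his oscillation argument \cite{Sch6,Sch7}. The main new point is the converse: once this obstruction is absent, all subsets of $X$ can be controlled at once. Local cut points also govern the conformal dimension of self-similar spaces \cite{Ma2,CP}. The dividing line there is different, since the gasket and the Vicsek tree both have conformal dimension one.

Several of our tools are standard. Van der Corput sequences on fractals and on recursively split spaces appear in \cite{GT,BO}, and our random phases play the role of Owen's scrambling. The passage from a perimeter bound to a matching goes back to Laczkovich \cite{La}. Wu--Zhuang \cite{WZ} cancel the error of earlier points by perturbing the target measure of the next block, as we do in Proposition \ref{prop:stages}. Lemma \ref{lem:flow} is a discrete form of the Benamou--Brenier bound used in \cite{Pe}.

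\subsection{Proof strategy}
A sequence is $W_\infty$-optimal when the discrepancy of each set is bounded by a multiple of its perimeter (Section \ref{sec:part}). A digital sequence may lose one unit for each scale at which a piece of the boundary looks like a single point. In Section \ref{sec:necks} we arrange these local pictures, called necks, in a forest. Each neck may have one preferred child, and we build a hierarchy in which the steps to preferred children cost nothing. Conversely, the time-averaged oscillation of an optimal sequence tells us which children to prefer. Section \ref{sec:finite} treats finite $p$ by means of flows. In Section \ref{sec:self} we show that on a self-similar space the forest either has bounded rank or produces a Cantor set of local cut points of positive dimension.

The constants in $\lesssim$, $\simeq$ and $O(\cdot)$ depend only on the space, its cubes and the exponent of the Wasserstein distance, unless stated otherwise.

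\section{Transport partitions}\label{sec:part}

Replace $\rho(x,y)$ by the infimum of the diameters of continua containing $x$ and $y$, and rescale. This bi-Lipschitz change preserves our hypotheses and conclusions. We may therefore assume that $\diam X=1$ and that \emph{open balls are connected}. In particular, $\one_A$ is constant on every ball that misses $\partial A$, and connected open sets are arcwise connected.

\subsection{Dyadic cubes}
A cube is always considered together with its level. For $Q\in\cQ_j$, let $Q^+$ be its parent, fix $z_Q\in Q$, and put $aQ:=B(z_Q,a2^{-j})$. Let $\wh Q$ be the union of the cubes of $\cQ_j$ that meet $4Q$. Then
\begin{equation}\label{eq:nest}
aQ\subset aQ^+\quad(a\ge2),\qquad 4Q\subset\wh Q\subset5Q,\qquad \wh Q\subset\wh{Q^+}.
\end{equation}
By comparison of measures, a set of diameter $O(2^{-j})$ meets $O(1)$ cubes of level $j$. We use this packing bound without further comment.

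We write $D_N(A):=\#\{i\le N:x_i\in A\}-N\mu(A)$. In our constructions, each $x_i$ is specified by a decreasing sequence of cubes, one of each level, and is the common point of their closures. For these sequences we count $x_i$ as a member of the cubes that specify it.

\subsection{A partition criterion for \texorpdfstring{$W_\infty$}{Winfty}}

\begin{lemma}[Discrepancy and perimeter]\label{lem:hall}
\begin{enumerate}
\item[(i)] For any points $x_i$, counted in the ordinary way, and any Borel set $A$,
\[
|D_N(A)|\lesssim N\bigl(W_\infty(\mu_N,\mu)+2^{-n}\bigr)^sP_n(A).
\]
\item[(ii)] There is $C_0$ with the following property, for either way of counting. Suppose that $|D_N(A)|\le\lambda P_n(A)$ for all $A\in\cA_n$, and that $N\ge C_0\lambda2^{ns}$. Then $X$ has a Borel partition into sets $A_i\subset B(x_i,3\cdot2^{-n})$ of measure $1/N$. In particular, $W_\infty(\mu_N,\mu)\le3\cdot2^{-n}$.
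\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $r>W_\infty(\mu_N,\mu)$. If $\rho(x,y)<r$ and $\one_A(x)\ne\one_A(y)$, then $B(y,r)$ meets $\partial A$. Hence
\[
|\mu_N(A)-\mu(A)|\le\mu\{y:\dist(y,\partial A)<r\}\lesssim(r+2^{-n})^sP_n(A).
\]

(ii) Call two cubes of $\cQ_n$ \emph{adjacent} if their closures meet. Let $A^*$ be the union of $A\in\cA_n$ and all cubes adjacent to one of its cubes. Each cube that meets $\partial A$ is adjacent or equal to a cube in $A^*\setminus A$. Thus $\mu(A^*\setminus A)\gtrsim2^{-ns}P_n(A)$, and for large $C_0$ at most $N\mu(A^*)$ points are counted in $A$. By the weighted form of Hall's theorem, $\mu$ can be shared out so that each point receives mass $1/N$ from its own cube and the adjacent ones. Since $\mu$ has no atoms, the shares can be realised by disjoint Borel sets.
\end{proof}

\subsection{Mass splitting}
Take a hierarchy and a probability measure $\nu$ that is positive on its cells. We pass points down the hierarchy one at a time. If a cell $H$ splits into $H_0$ and $H_1$, then exactly
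\begin{equation}\label{eq:rule}
\Bigl\lfloor m\,\frac{\nu(H_0)}{\nu(H)}+\omega_H\Bigr\rfloor
\end{equation}
of the first $m$ points arriving in $H$ go to $H_0$, and the others go to $H_1$. The \emph{phase} $\omega_H\in[0,1)$ is arbitrary.

\begin{lemma}[Prefix counts in cells]\label{lem:split}
If the hierarchy is $C$-balanced and $\mu/2\le\nu\le2\mu$ on its cells, then each cell $H$ receives $m\nu(H)$ of the first $m$ points, up to an error of at most $8C$.
\end{lemma}

\begin{proof}
The errors satisfy $|e(H_i)|\le\frac{\nu(H_i)}{\nu(H)}|e(H)|+1$ and $e(X)=0$. Summing over the cells $H'\supset H$ gives $|e(H)|\le\sum_{H'}\nu(H)/\nu(H')\le4\sum_{k\ge0}2^{-\lfloor k/C\rfloor}=8C$.
\end{proof}

The \emph{cube rule} distributes the points arriving in a cube among its children. It splits off the children one by one and applies \eqref{eq:rule} with $\nu=\mu$. If all points that have arrived in $Q^+$ up to time $N$ were treated by this rule, then
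\begin{equation}\label{eq:eps}
\varepsilon_N(Q):=D_N(Q)-\frac{\mu(Q)}{\mu(Q^+)}D_N(Q^+)=O(1).
\end{equation}
The \emph{digital sequence} is obtained by using the cube rule at all levels. If $Q_i$ is the level-$i$ ancestor of $Q\in\cQ_j$, this sequence satisfies
\begin{equation}\label{eq:digital}
D_N(Q)=\sum_{i=1}^j\frac{\mu(Q)}{\mu(Q_i)}\,\varepsilon_N(Q_i)=O(1).
\end{equation}

The hierarchies in Theorem \ref{thm:alloc}(iii) may be unrelated for different $n$, so we use them in successive stages.

\begin{proposition}[From hierarchies to a sequence]\label{prop:stages}
In Theorem \ref{thm:alloc}, (iii) implies (ii).
\end{proposition}

\begin{proof}
Let $C$ be as in (iii), and put $\lambda:=8C^2$. Let $N_{-1}:=0$ and $N_n:=\lceil K2^{ns}\rceil$, where $K$ is a large multiple of $\lambda$. The points with $N_{n-1}<i\le N_n$ are passed down the hierarchy of depth $n$, using a probability measure $\nu_n$ on $\cQ_n$. From level $n$ on they follow the cube rule, whose counters are never reset. We prove by induction that
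\begin{equation}\label{eq:stage}
|D_{N_n}(A)|\le\lambda P_n(A)\qquad(A\in\cA_n).
\end{equation}
For $n=0$ this is trivial. Assume it for $n$. Then $D_{N_n}(Q)=O(\lambda)$ on $\cQ_n$, and by \eqref{eq:eps} also on $\cQ_{n+1}$. Hence, for large $K$,
\[
\nu_{n+1}(Q):=\mu(Q)-\frac{D_{N_n}(Q)}{N_{n+1}-N_n}\qquad(Q\in\cQ_{n+1})
\]
defines a probability measure between $\mu/2$ and $2\mu$. Lemma \ref{lem:split} and (iii) give
\[
\Bigl|D_N(A)-\frac{N_{n+1}-N}{N_{n+1}-N_n}\,D_{N_n}(A)\Bigr|\le\lambda P_{n+1}(A)\qquad(A\in\cA_{n+1},\ N_n\le N\le N_{n+1}).
\]
For $N=N_{n+1}$ this is \eqref{eq:stage} at level $n+1$. Since $P_{n+1}\lesssim P_n$, it also gives $|D_N(A)|\lesssim\lambda P_n(A)$ for all $A\in\cA_n$ and $N_n\le N\le N_{n+1}$. Lemma \ref{lem:hall}(ii) now yields the partition. For $N<N_0$ any partition into sets of equal measure will do.
\end{proof}

\section{Necks}\label{sec:necks}

Fix a constant $M\ge20$. If $X$ is approximately self-similar, we take $M=100L_0^2$.

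\subsection{The forest of cuts}

\begin{lemma}[Unique continuation]\label{lem:uc}
Let $U$ be connected and open, and let $B=B(z,t)\subset U$. Suppose that $\partial A$ and $\partial A'$ meet $U$ only inside $B$. If $A$ and $A'$ agree on $\{x\in U:\rho(x,z)=t\}$, then they agree on $U\setminus B$.
\end{lemma}

\begin{proof}
Both indicators are locally constant at each point of $U\setminus B$. The set $(A\triangle A')\cap(U\setminus B)$ avoids the sphere, so it is open and closed in $U$. It omits $z$ and is therefore empty.
\end{proof}

\begin{definition}[Germs and necks]
A Borel set $A$ is a \emph{cut at $Q$} if $\partial A\cap MQ\subset2Q$. Two cuts at $Q$ are equivalent if they agree on $MQ\setminus4Q$. A \emph{germ} consists of a cube $Q$ and an equivalence class of cuts at $Q$; its level is that of $Q$. It is a \emph{neck} if $\one_A$ takes both values on $MQ\setminus4Q$. A germ at $Q$ is a \emph{child} of a germ at $Q^+$ if one set represents both.
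\end{definition}

Suppose that $A$ and $A'$ represent the same germ at $Q$. \emph{Grafting} $A'$ into $A$ at $Q$ produces $\widetilde A:=(A\setminus4Q)\cup(A'\cap4Q)$. This set coincides with $A'$ on $MQ$ and with $A$ outside $4Q$, so
\begin{equation}\label{eq:graft}
\partial\widetilde A=(\partial A\setminus MQ)\cup(\partial A'\cap MQ).
\end{equation}
If $A$ is also a cut at an ancestor of $Q$, then by \eqref{eq:nest} the set $\widetilde A$ represents the same germ there.

\begin{lemma}[The forest]\label{lem:forest}
\begin{enumerate}
\item[(i)] Each cube carries $O(1)$ germs, and each germ has at most one parent.
\item[(ii)] Let $\sigma'$ at $Q'\in\cQ_k$ be a descendant of $\sigma$ at $Q\in\cQ_j$. Some set $A$ represents all germs on the path from $\sigma$ to $\sigma'$, and $\partial A\cap MQ\subset2Q'$.
\item[(iii)] If moreover $\sigma$ is a neck, then $\one_A$ takes both values on each sphere about $z_{Q'}$ of radius $t\in[2^{1-k},3\cdot2^{-j}]$. In particular, descendants of necks are necks.
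\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{lem:uc}, a germ at $Q\in\cQ_j$ is determined by its values on the sphere of radius $4\cdot2^{-j}$ about $z_Q$. These values are constant on balls of radius $2^{-j}$ centred on the sphere, which leaves $O(1)$ possibilities. If $Q'$ is a child of $Q$, the sphere lies in $MQ'\setminus4Q'$. So a germ determines its parent.

(ii) Suppose that $A$ represents the path down to some germ, and that $A'$ represents this germ and its child. Grafting $A'$ into $A$ extends the path by one step. Since $2R^+\subset MR$ for every cube $R$, the inclusion $\partial A\cap MQ\subset2Q'$ follows by induction along the path.

(iii) Otherwise compare $A$ with $\varnothing$ or $X$ in Lemma \ref{lem:uc}. This shows that $\one_A$ is constant on $MQ\setminus B(z_{Q'},t)$, which contains $MQ\setminus4Q$.
\end{proof}

\begin{lemma}[Distant cuts have different masses]\label{lem:gap}
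Let $\sigma$ be a neck at $Q$, with descendants at $Q',Q''\in\cQ_k$, and let $A',A''$ represent the two paths. If $t:=\rho(z_{Q'},z_{Q''})\ge16\cdot2^{-k}$, then
\[
|\mu(A'\cap\wh Q)-\mu(A''\cap\wh Q)|\gtrsim t^s.
\]
\end{lemma}

\begin{proof}
The balls $B':=B(z_{Q'},t/2)$ and $B'':=B(z_{Q''},t/2)$ are disjoint and lie in $2Q$. So $\one_{A'}$ has a constant value $\beta'$ on $B''$, and $\one_{A''}$ has a constant value $\beta''$ on $B'$. The set
\[
\{x\in MQ:\ \one_{A'}(x)\ne\beta',\ \one_{A''}(x)\ne\beta''\}
\]
misses $B'\cup B''$. It is thus open and closed in $MQ$, and hence empty. On $MQ\setminus4Q$ the two indicators agree and take both values, so $\beta'\ne\beta''$. By symmetry assume $\beta'=1$ and $\beta''=0$. Then $A''\cap MQ\subset A'$.

By Lemma \ref{lem:forest}(iii), some $x\in A'$ has $\rho(x,z_{Q'})=t/4$. The ball $B(x,t/8)$ lies in $B'$ and misses $2Q'$, so it is contained in $A'\setminus A''$.
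\end{proof}

\subsection{Clusters of a boundary}
Fix $n$ and $A\in\cA_n\setminus\{\varnothing,X\}$, and put $Z:=\partial A$. A nonempty set $Y\subset Z$ is a \emph{cluster} if the interval of integers
\[
I(Y):=\{0\le j\le n:\ \diam Y\le2^{-j-1},\ \dist(Y,Z\setminus Y)\ge3M2^{-j}\}
\]
is nonempty; the distance to the empty set is infinite. Two clusters are nested or disjoint, and each is a union of sets $Z\cap R$ with $R\in\cQ_n$. Hence there are at most $2P_n(A)$ clusters.

Choose a point $y\in Y$, and let $Q_j^Y\in\cQ_j$ be the cube containing it. For $j\in I(Y)$ we have $Z\cap MQ_j^Y=Y\subset2Q_j^Y$. So $A$ determines a descending path of germs at these cubes. Denote its first and last germs by $\sigma^Y_{\rm top}$ and $\sigma^Y_{\rm bot}$, and their cubes by $Q^Y_{\rm top}$ and $Q^Y_{\rm bot}$. The definition of $I(Y)$ gives
\begin{equation}\label{eq:sep}
MQ^{Y'}_{\rm top}\subset2Q^Y_{\rm bot}\quad\text{if }Y'\subsetneq Y,
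\qquad
MQ^{Y'}_{\rm top}\cap MQ^Y_{\rm top}=\varnothing\quad\text{if }Y'\cap Y=\varnothing.
\end{equation}
For the first inclusion, note that $3M2^{-j'}\le2^{-j-1}$ whenever $j'\in I(Y')$ and $j\in I(Y)$. It follows that the annuli $\Omega_Y:=\wh Q^Y_{\rm top}\setminus\wh Q^Y_{\rm bot}$ are pairwise disjoint.

\begin{lemma}[Decomposition]\label{lem:decomp}
The set $A\setminus\bigcup_Y\Omega_Y$ is a disjoint union of $O(P_n(A))$ cubes of level at most $n$.
\end{lemma}

\begin{proof}
Consider all cubes of level $n$, together with the cubes $R$ of level $j<n$ for which $\dist(R,Z)\ge6\cdot2^{-j}$. Call the maximal ones \emph{Whitney cubes}. They partition $X$, and $\one_A$ is constant on each. If $Q\in\cQ_i$ meets $Z$ and $i\le n$, then a Whitney cube that meets $\wh Q$ has level at least $i$, and so lies in $\wh Q$. Thus each $\Omega_Y$ is a union of Whitney cubes. It remains to count those that lie in no $\Omega_Y$.

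By maximality, a Whitney cube $R$ of level $j$ lies in $B(z,14\cdot2^{-j})$ for some $z\in Z$. So each level contains $O(P_n(A))$ of them, and we may assume $L\le j\le n-L$ for a large constant integer $L$.

Suppose first that no $z'\in Z$ satisfies
\begin{equation}\label{eq:crowd}
2^{-j-L}\le\rho(z,z')\le2^{-j+L}.
\end{equation}
Then $Y:=Z\cap B(z,2^{-j-L})$ is a cluster, and $I(Y)$ contains $j-3$ and $j$. The cube $R$ lies in $4Q^Y_{j-3}$ and misses $\wh Q^Y_j$, so $R\subset\Omega_Y$.

Now suppose that \eqref{eq:crowd} holds for some $z'$. Let $Z_i$, $i\in\Z$, be increasing maximal $2^{-i}$-separated subsets of $Z$. The points of $Z_{j+L+1}$ nearest to $z$ and to $z'$ are distinct and less than $2^{-j+L+1}$ apart. One of them is therefore outside $Z_{j-L-1}$, and we charge $R$ to it. A given point is charged at $O(1)$ levels, and by $O(1)$ cubes at each. Since $\#Z_{n+1}\lesssim P_n(A)$, the lemma follows.
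\end{proof}

\subsection{From a potential to a hierarchy}

\begin{definition}[Potential]
A \emph{potential of width $K$} is an integer-valued function $\Psi$ on the necks of level at most $n$ with two properties. It does not increase from parent to child. Moreover, for each neck $\sigma$, each level contains at most $K$ descendants of $\sigma$ with the value $\Psi(\sigma)$.
\end{definition}

The necks on the path of a cluster $Y$ form a final segment of that path. We write $\delta_Y\Psi$ for the decrease of $\Psi$ along this segment, and put $\delta_Y\Psi:=0$ if the segment is empty.

\begin{lemma}[Preferred children]\label{lem:pref}
Given a potential of width $K$, one can designate at most one child of each neck as \emph{preferred}, so that every descending path of necks from $\sigma$ to $\sigma'$ makes at most $K(\Psi(\sigma)-\Psi(\sigma')+1)$ steps to non-preferred children.
\end{lemma}

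\begin{proof}
Define the reach of a neck as the largest level at which it, or a descendant with the same value, occurs. Among the children of $\sigma$ with the value $\Psi(\sigma)$, prefer one of largest reach.

Consider a stretch of the path on which $\Psi$ is constant, ending at level $k$. At each non-preferred step, the preferred child has reach at least $k$, and so it leads to a neck of the same value at level $k$. These necks differ from each other and from the end of the stretch. Hence the stretch has at most $K-1$ non-preferred steps. Finally, $\Psi$ changes at most $\Psi(\sigma)-\Psi(\sigma')$ times along the path.
\end{proof}

\begin{proposition}[Adapted hierarchy]\label{prop:hier}
Given a potential $\Psi$ of width $K$, there is an $O(1)$-balanced hierarchy of depth $n$ such that, for each $A\in\cA_n\setminus\{\varnothing,X\}$, the function $\one_A$ is a signed sum of
\[
O\Bigl(KP_n(A)+K\sum_Y\delta_Y\Psi\Bigr)
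\]
indicators of cells.
\end{proposition}

\begin{proof}
\emph{Step 1: sectors.} There are no necks of level $0$. For a neck $\sigma$ at $Q\in\cQ_j$, represented by $A'$, define its \emph{ring}
\[
E(\sigma):=A'\cap(\wh{Q^+}\setminus\wh Q).
\]
Every cube $R\in\cQ_j$ in $\wh{Q^+}\setminus\wh Q$ satisfies $R\subset MQ\setminus4Q$ and $2R\subset MQ\setminus2Q$. So the ring does not depend on $A'$, and it is a union of $O(1)$ cubes of level $j$. Starting from $\sigma$, follow preferred children for as long as possible. The rings of $\sigma$ and of the necks met in this way are disjoint. We call their union the \emph{sector} $S(\sigma)$. It belongs to $\cA_n$ and lies in $5Q^+$.

Let $\cR_j$ be the partition generated by the cubes of level at most $j$ and the sectors of the necks of level at most $j$. These partitions are nested, with $\cR_0=\{X\}$ and $\cR_n=\cQ_n$.

Say that a set \emph{divides} $R\in\cQ_i$ if it contains some but not all points of $R$. Rings of level at most $i$ do not divide $R$. This has the following consequence.
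\begin{enumerate}
\item[$(*)$] Suppose that $\sigma$ has level at most $i$ and that $S(\sigma)$ divides $R\in\cQ_i$. Then the preferred path from $\sigma$ contains a neck $\sigma_i$ of level $i$, and $S(\sigma)\cap R=S(\sigma_i)\cap R$.
\end{enumerate}
Only $O(1)$ necks of level $i$ have sectors that meet $R$. Hence each cube of level $i$ contains $O(1)$ atoms of $\cR_i$. In particular, each atom of $\cR_{i-1}$ contains $O(1)$ atoms of $\cR_i$. Splitting these off one at a time defines the hierarchy. Every cube of level at most $n$, and every sector, is a disjoint union of $O(1)$ cells.

\emph{Step 2: balance.} It suffices to bound the length of a strictly decreasing chain of atoms with measures in an interval $[m,2m]$. If $2m\ge1$, all these atoms have bounded level. Otherwise let $i$ be the largest level at which all cubes have measure greater than $2m$. Then $i<n$ and $2^{-is}\simeq m$. The atoms of the chain have level at most $i+O(1)$, so we need only count those of level $j\le i$.

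Let $H\in\cR_j$ be such an atom, and let $R\in\cQ_i$ meet $H$. Since $\mu(H)<\mu(R)$, some sector of level at most $j$ divides $R$. By $(*)$, its preferred path contains necks $\sigma_j$ and $\sigma_i$ of levels $j$ and $i$, and $R$ meets $S(\sigma_i)\subset S(\sigma_j)$. The sector $S(\sigma_j)$ thus meets the level-$j$ cube containing $H$, which leaves $O(1)$ choices for $\sigma_j$. Each choice determines $\sigma_i$ and leaves $O(1)$ choices for $R$. Therefore $H$ consists of $O(1)$ atoms of $\cR_i$. A strictly decreasing chain of such sets has bounded length.

\emph{Step 3: representation of $A$.} By Lemma \ref{lem:decomp}, it remains to represent each $A\cap\Omega_Y$. Let $Q$ be the last cube on the path of $Y$ whose germ is not a neck, or $Q:=Q^Y_{\rm top}$ if there is none. By Lemma \ref{lem:uc}, $\one_A$ is constant on $\wh Q^Y_{\rm top}\setminus\wh Q$, and the indicator of this set is a signed sum of $O(1)$ indicators of cubes.

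The rest of $A\cap\Omega_Y$ is the disjoint union of the rings of the later germs on the path, all of which are necks. For a run of preferred steps from $\sigma$ to $\sigma'$, the indicators of the rings add up to
\[
\one_{S(\sigma)}-\one_{S(\sigma')}+\one_{E(\sigma')}.
\]
By Lemma \ref{lem:pref}, there are $O(K(\delta_Y\Psi+1))$ maximal runs. We conclude by summing over the at most $2P_n(A)$ clusters.
\end{proof}

\subsection{From a sequence to a potential}
Let $P_n(A;Q)$ denote the number of cubes of level $n$ that meet $\partial A\cap MQ$.

\begin{proposition}[Oscillation potential]\label{prop:pot}
Let $\lambda\ge1$ and $T:=\lceil\lambda2^{ns}\rceil$. Suppose that a sequence satisfies $N\,W_\infty(\mu_N,\mu)^s\le\lambda$ for all $N\le T$. Then there is a potential $\Psi$ of width $O(1)$ such that:
\begin{enumerate}
\item[(i)] $|\Psi(\sigma)|\lesssim\lambda$ if the neck $\sigma$ at $Q$ has a representative with $P_n(A;Q)\le1$;
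\item[(ii)] $\sum_Y\delta_Y\Psi\lesssim\lambda P_n(A)$ for every $A\in\cA_n\setminus\{\varnothing,X\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For real $\tau\in[0,T]$, put $D_\tau(A):=\#\{i\le\tau:x_i\in A\}-\tau\mu(A)$. By Lemma \ref{lem:hall}(i), there is $\kappa\simeq\lambda$ such that all Borel sets satisfy
\begin{equation}\label{eq:kappa}
|D_\tau(A)|\le\tfrac\kappa2P_n(A)+1.
\end{equation}
For a germ $\sigma$ at a cube $Q$ of level at most $n$, define
\[
u^\pm_\tau(\sigma):=\sup_{A\in\sigma}\bigl\{\pm D_\tau(A\cap\wh Q)-\kappa P_n(A;Q)\bigr\},\qquad
\Phi(\sigma):=\frac1T\int_0^T\bigl(u^+_\tau(\sigma)+u^-_\tau(\sigma)\bigr)\,\mathrm d\tau .
\]
Between the times at which points arrive in $\wh Q$, the functions $\tau\mapsto u^\pm_\tau(\sigma)$ are $\mu(\wh Q)$-Lipschitz. We show that $\Psi:=\lfloor40\Phi\rfloor$ has the required properties.

\emph{Step 1: size.} Clearly $\Phi(\sigma)\ge-2\kappa P_n(A;Q)$ for each $A\in\sigma$. If $A,A'\in\sigma$, then $(A\setminus A')\cap MQ$ and $(A'\setminus A)\cap MQ$ lie in $4Q$ and have perimeter at most $P_n(A;Q)+P_n(A';Q)$. Applying \eqref{eq:kappa} to both sets gives $u^+_\tau+u^-_\tau\le2$. This proves (i).

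\emph{Step 2: monotonicity.} Let $\sigma'$ at $Q'$ be a descendant of $\sigma$. Let $A'$ represent the path, and put $F':=A'\cap(\wh Q\setminus\wh{Q'})$. Grafting arbitrary representatives of $\sigma'$ into $A'$ gives, by \eqref{eq:graft},
\begin{equation}\label{eq:mono}
u^\pm_\tau(\sigma)\ge u^\pm_\tau(\sigma')\pm D_\tau(F').
\end{equation}
Hence $\Phi(\sigma)\ge\Phi(\sigma')$.

\emph{Step 3: width.} Let $\sigma$ be a neck with descendants $\sigma',\sigma''$ at $Q',Q''\in\cQ_k$, $k\le n$. Assume that $\rho(z_{Q'},z_{Q''})\ge L2^{-k}$, where $L$ is a large constant. We claim that
\begin{equation}\label{eq:gain}
\Phi(\sigma)\ge\tfrac12\bigl(\Phi(\sigma')+\Phi(\sigma'')\bigr)+\tfrac1{40}.
\end{equation}
This implies that the level-$k$ descendants with the value $\Psi(\sigma)$ are all within $L2^{-k}$ of each other, so that the width is $O(1)$.

Define $F''$ in the same way as $F'$, and put
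\[
v_\tau:=\tfrac12(u^+_\tau-u^-_\tau),\qquad g_\tau:=D_\tau(F')-D_\tau(F'')+v_\tau(\sigma')-v_\tau(\sigma'').
\]
Use \eqref{eq:mono} with one sign for $\sigma'$ and the opposite sign for $\sigma''$. The two possible choices give
\[
(u^+_\tau+u^-_\tau)(\sigma)\ge\tfrac12(u^+_\tau+u^-_\tau)(\sigma')+\tfrac12(u^+_\tau+u^-_\tau)(\sigma'')+|g_\tau|.
\]
So it suffices to show that $|g_\tau|\ge1/20$ on at least half of $[0,T]$.

Since $W_\infty(\mu_T,\mu)\le2^{-n}$, the arrival times in $\wh{Q'}\cup\wh{Q''}$ divide $[0,T]$ into $O(T2^{-ks})$ intervals. Put $\Delta:=|\mu(F')-\mu(F'')|$. By Lemma \ref{lem:gap}, $\Delta\gtrsim L^s2^{-ks}$ for large $L$. We may therefore assume that there are at most $T\Delta/2$ intervals, and that $\mu(\wh{Q'})+\mu(\wh{Q''})\le\Delta/2$.

Point counts are integers. So on each interval, $g_\tau$ is congruent modulo $1$ to a continuous monotone function whose speed lies between $\Delta/2$ and $3\Delta/2$. On an interval of length $l$, this function comes within $1/20$ of at most $3\Delta l/2+2$ integers, and stays that close to each for a time at most $1/(5\Delta)$. The total time with $|g_\tau|<1/20$ is thus at most $3T/10+T/5=T/2$. This proves \eqref{eq:gain}.

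\emph{Step 4: summation over clusters.} Fix $A\in\cA_n\setminus\{\varnothing,X\}$ and a cluster $Y$. Let $Y_1,\dots,Y_m$ be its maximal proper subclusters, and let $p_Y$ be the number of cubes of level $n$ that meet $Y\setminus\bigcup_iY_i$. By \eqref{eq:sep}, we can graft arbitrary representatives of the germs $\sigma^{Y_i}_{\rm top}$ into $A$ independently, and the result still represents $\sigma^Y_{\rm bot}$. With $F:=A\cap\wh Q^Y_{\rm bot}\setminus\bigcup_i\wh Q^{Y_i}_{\rm top}$, we get
\[
u^\pm_\tau(\sigma^Y_{\rm bot})\ge\pm D_\tau(F)+\sum_iu^\pm_\tau(\sigma^{Y_i}_{\rm top})-\kappa p_Y,
\qquad\text{so}\qquad
\sum_i\Phi(\sigma^{Y_i}_{\rm top})\le\Phi(\sigma^Y_{\rm bot})+2\kappa p_Y.
\]
Let $p_0$ count the cubes of level $n$ that meet $\partial A$ outside all clusters. Grafting at the maximal clusters and applying \eqref{eq:kappa} to the resulting set gives, in the same way,
\[
\sum_{Y\text{ maximal}}\Phi(\sigma^Y_{\rm top})\le2+2\kappa p_0.
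\]
Since $p_0+\sum_Yp_Y=P_n(A)$, adding all these inequalities yields
\[
\sum_Y\bigl(\Phi(\sigma^Y_{\rm top})-\Phi(\sigma^Y_{\rm bot})\bigr)\le2+2\kappa P_n(A).
\]
By Step 2, $\delta_Y\Psi\le40(\Phi(\sigma^Y_{\rm top})-\Phi(\sigma^Y_{\rm bot}))+1$, and (ii) follows.
\end{proof}

\subsection{Proof of the allocation theorem}\label{subsec:alloc}
We use the \emph{rank}, or Horton--Strahler number, in a forest. Every vertex has rank at least $0$. It has rank at least $h+1$ if it has two incomparable descendants of rank at least $h$.

\begin{lemma}[Ranks]\label{lem:rank}
In a countable forest whose vertices are arranged in levels, the following hold.
\begin{enumerate}
\item[(i)] If the ranks are bounded, there are at most countably many infinite descending paths.
\item[(ii)] However the preferred children are chosen, a vertex of rank at least $h$ starts a path with at least $h$ non-preferred steps.
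\item[(iii)] A vertex of rank at least $h+k$ has $k+1$ descendants of rank at least $h$ on a common level.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The rank is eventually constant along a path, and a vertex has at most one child of its own rank. So a path is determined by a finite initial segment.

(ii) Of two incomparable descendants, at most one is reached by preferred steps alone. Move to the other and use induction.

(iii) The descendants of rank at least $h$ contain a finite subtree of rank at least $k$. Such a tree has a level with $k+1$ vertices. Indeed, a longest branch misses one of two incomparable vertices of rank at least $k-1$. By induction, the subtree below that vertex has a level with $k$ vertices, and the longest branch adds one more.
\end{proof}

\begin{corollary}[Bounded rank suffices]\label{cor:rank}
If the forest of all necks has bounded rank, then condition (iii) of Theorem \ref{thm:alloc} holds.
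\end{corollary}

\begin{proof}
For every $n$, the rank is a bounded potential of width $1$. Apply Proposition \ref{prop:hier}.
\end{proof}

Local cut points give infinite paths of necks. Let $U$ be connected and open, and let $a,b$ lie in different components of $U\setminus\{x\}$. The component $A$ containing $a$ satisfies $\partial A\cap U\subset\{x\}$. Suppose that $Q\ni x$ is so small that
\begin{equation}\label{eq:small}
MQ\subset U\qquad\text{and}\qquad a,b\notin4Q.
\end{equation}
Then $A$ is a cut at $Q$, and it represents a neck by Lemma \ref{lem:uc}. We call these necks the \emph{path of $x$}. They satisfy $P_n(A;Q)\le1$ for every $n$.

\begin{proof}[Proof of Theorem \ref{thm:alloc}]
Condition (i) implies (iii) by Propositions \ref{prop:pot} and \ref{prop:hier}, applied with $\lambda$ independent of $n$. Condition (iii) implies (ii) by Proposition \ref{prop:stages}. Transporting $A_i$ to $x_i$ shows that (ii) implies (i).

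Assume (i), and let $\mathcal F$ be the subforest formed by the necks on the paths of all local cut points. By Proposition \ref{prop:pot}(i), Lemma \ref{lem:pref} and Lemma \ref{lem:rank}(ii), the part of $\mathcal F$ up to level $n$ has rank $O(\lambda)$ for every $n$. So $\mathcal F$ has bounded rank. By Lemma \ref{lem:rank}(i), there are at most countably many local cut points.

Finally, let $X$ be annularly connected with constant $C$. Consider a neck of level $j$ with a descendant of level $k$, and apply Lemma \ref{lem:forest}(iii) with $t=2^{-j}/C$. If $t/C\ge2^{1-k}$, then any two points of that sphere are joined by a continuum in $MQ\setminus2Q'$. Such a continuum misses $\partial A$, a contradiction. So $k-j=O(1)$, and Corollary \ref{cor:rank} applies.
\end{proof}

\section{Finite exponents}\label{sec:finite}

In this section $(x_i)$ is the digital sequence.

\subsection{A flow criterion}
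Regard $\cQ_n$ as a graph, with edges between adjacent cubes. Its degrees are bounded. A \emph{flow} is an antisymmetric function $F$ on oriented edges. Put $\|F\|_q^q:=2^{-ns}\sum_e|F(e)|^q$.

\begin{lemma}[A flow implies a $W_q$ bound]\label{lem:flow}
Let $q\in\N$, and let $N2^{-ns}$ exceed a suitable constant. If the net inflow of $F$ into each $R\in\cQ_n$ is $D_N(R)$, then
\[
W_q(\mu_N,\mu)\lesssim2^{-n}\bigl(1+2^{ns}N^{-1}\|F\|_q\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:digital}, $m_t(R):=N\mu(R)+tD_N(R)\simeq N2^{-ns}$ for $0\le t\le1$. Let $(R_t)$ be the Markov chain with initial law $\mu$ that jumps from $R$ to $R'$ at rate $\max\{F(R,R'),0\}/m_t(R)$. By the forward equation, $R_t$ has law $m_t/N$. Hence the total jump rate $w_t$ at $R_t$ satisfies $(\mathbb Ew_t^q)^{1/q}\lesssim2^{ns}N^{-1}\|F\|_q$.

Let $J_t$ be the number of jumps up to time $t$, and put $f(t):=\mathbb E(1+J_t)^q$. H\"older's inequality gives
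\[
f'(t)\lesssim\mathbb E\bigl[w_t(1+J_t)^{q-1}\bigr]\le(\mathbb Ew_t^q)^{1/q}f(t)^{1-1/q}.
\]
Thus $f(1)^{1/q}\lesssim1+2^{ns}N^{-1}\|F\|_q$. The pair $(R_0,R_1)$ induces a coupling of $\mu$ and $\mu_N$ with displacement at most $(1+J_1)2^{-n}$.
\end{proof}

For each $Q\in\cQ_j$, $j\ge1$, choose a continuum $\gamma_Q$ of diameter $O(2^{-j})$ that contains $z_{Q^+}$ and $z_Q$. For $n\ge j$, the cubes of $\cQ_n$ that meet $\gamma_Q$ form a connected subgraph. Let $\pi_Q$ be the unit flow along a simple path in it, from the cube containing $z_{Q^+}$ to the cube containing $z_Q$. By telescoping,
\begin{equation}\label{eq:flow}
F:=\sum_{j=1}^nF_j,\qquad F_j:=\sum_{Q\in\cQ_j}D_N(Q)\,\pi_Q,
\end{equation}
has net inflow $D_N(R)$ into each $R\in\cQ_n$. If $\pi_Q(e)\ne0$, then $Q$ lies within $O(2^{-j})$ of $e$. So $F_j(e)$ has $O(1)$ nonzero terms and is bounded.

\subsection{Thin arcs}
Write $\gamma^t$ for the open $t$-neighbourhood of a set $\gamma$.

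\begin{lemma}[Thin arcs]\label{lem:thin}
Suppose that $X$ is geodesic with $s>1$, or approximately self-similar without free arcs. Then the $\gamma_Q$ can be chosen so that, for some $\beta>0$,
\[
\mu(\gamma_Q^t)\lesssim2^{-js}(2^jt)^\beta\qquad(Q\in\cQ_j,\ 0<t\le2^{1-j}).
\]
\end{lemma}

\begin{proof}
In the first case, take geodesics and $\beta=s-1$. In the second case we use Tukia's theorem, in the form proved by Mackay \cite{Ma1}. It states that in a complete, doubling, linearly connected metric space there is $\Lambda$ such that any two distinct points are joined by a \emph{$\Lambda$-quasi-arc}. This is an arc in which the subarc between any points $u,v$ has diameter at most $\Lambda\rho(u,v)$. We take the $\gamma_Q$ to be such arcs, or single points.

Since $X$ has no free arc, no arc has interior points in $X$. Take an arc inside a given ball, and a point off the arc close to one of its inner points. Join that point to the arc by a short arc, stopped at the first contact. This shows that every ball contains three points, any two of which are joined inside the ball by an arc avoiding the third.

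The image of a chart of $B(x,r)$ contains the ball of radius $1/(2L_0)$ about the image of $x$, because that ball is connected and misses the boundary of the image of $B(x,r/2)$. By compactness, finitely many triples with their arcs suffice for all balls of this radius. Pulling them back by charts, we find $\theta>0$ such that each ball $B(x,r)$, $r\le1$, contains a triple in which each point is at distance at least $\theta r$ from the arc joining the other two.

Let $\gamma$ be a $\Lambda$-quasi-arc, and suppose that $B(x,r)\subset\gamma^{\eta r}$. Choose $a',b',c'\in\gamma$ within $\eta r$ of the three points $a,b,c$, labelled so that $b'$ lies between $a'$ and $c'$. Following the arc from $a$ to $c$, we obtain a chain of points of $\gamma$ from $a'$ to $c'$. It has steps at most $3\eta r$ and stays within $\eta r$ of that arc. Two consecutive points of the chain have $b'$ between them on $\gamma$. Hence $\theta\le(2+3\Lambda)\eta$.

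So, for a fixed small $\eta$, every ball $B(x,r)$ contains a point at distance at least $\eta r$ from $\gamma$. Apply this with $r=t/2$ at the points of a maximal $2t$-separated subset of $\gamma$. We obtain disjoint balls of radius $\eta t/4$ in $\gamma^t\setminus\gamma^{\eta t/4}$, of total measure $\gtrsim\mu(\gamma^t)$. Thus $\mu(\gamma^{\eta t/4})\le(1-c)\mu(\gamma^t)$, and iteration from $t=2^{1-j}$ proves the lemma.
\end{proof}

\subsection{Proof of the universal upper bounds}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume that $N$ is large, and for finite $p\ge s$ it suffices to treat integers $p=q$. The phases matter only in the last case.

\emph{The case $p=\infty$.} Let $A\in\cA_n\setminus\{X\}$. If $Q$ is a maximal cube contained in $A$, then $2Q^+$ meets $\partial A$. Each level thus contains $O(P_n(A))$ such cubes, and \eqref{eq:digital} gives $|D_N(A)|\lesssim nP_n(A)$. Apply Lemma \ref{lem:hall}(ii) with $2^{ns}$ a small multiple of $N/\log N$.

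\emph{The case $p<s$.} Take $2^{ns}\simeq N$, and move each point into its level-$n$ cube. The standard dyadic estimate \cite[Proposition 1]{WB} gives
\[
W_p(\mu_N,\mu)^p\lesssim2^{-np}+\frac1N\sum_{j=1}^n2^{-jp}\sum_{Q\in\cQ_j}|D_N(Q)|\lesssim2^{-np}+\frac{2^{n(s-p)}}N\lesssim N^{-p/s}.
\]

\emph{The case of thin arcs.} Under the hypotheses of Lemma \ref{lem:thin}, the bounded flow $F_j$ is supported on $O(2^{ns}2^{-\beta(n-j)})$ edges. Hence $\|F\|_q\lesssim\sum_j2^{-\beta(n-j)/q}\lesssim1$. Apply Lemma \ref{lem:flow} with $2^{ns}$ a small multiple of $N$.

\emph{The general case.} Let the phases be independent and uniform on $[0,1)$, and choose $n$ with $N2^{-ns}\simeq\sqrt{\log N}$. By Lemma \ref{lem:flow}, it suffices to show that almost surely $\|F\|_q\lesssim\sqrt n$ for all large $N$.

Insert \eqref{eq:digital} into \eqref{eq:flow}, and let $\xi_i$ collect the terms that involve $\varepsilon_N(Q)$ with $Q\in\cQ_i$. Then $F=\sum_{i=1}^n\xi_i$ and $|\xi_i(e)|\lesssim\sum_{j\ge i}2^{-(j-i)s}\lesssim1$. The expression \eqref{eq:rule} has mean $m\nu(H_0)/\nu(H)$. So the $\xi_i(e)$ are martingale differences when the phases are revealed level by level.

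Put $k:=\lceil\sqrt n\rceil$ and $G:=\sum_{i>k}\xi_i$, so that $\|F-G\|_q\lesssim\sqrt n$. Condition on the phases of the cubes of level less than $k$. Azuma's inequality gives $\mathbb E\|G\|_q^q\lesssim n^{q/2}$. Group the remaining phases according to the cube of $\cQ_k$ in which they are used. There are $O(2^{ks})$ independent groups. Changing one group affects $G$ on only $O(2^{(n-k)s})$ edges, and so changes $\|G\|_q^q$ by $O(n^q2^{-ks})$. McDiarmid's bounded differences inequality yields
\[
\mathbb P\bigl(\|G\|_q^q>\mathbb E\|G\|_q^q+1\bigr)\le\exp\bigl(-c\,2^{ks}n^{-2q}\bigr).
\]
As $n\simeq\log N$, this is summable in $N$. The Borel--Cantelli lemma completes the proof, for all $q\in\N$ simultaneously.
\end{proof}

\section{Self-similar spaces}\label{sec:self}

We now assume that $X$ is approximately self-similar. Recall that $M=100L_0^2$.

\subsection{A Cantor set of local cut points}

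\begin{proposition}[Dichotomy]\label{prop:cantor}
Suppose that the forest of necks has unbounded rank. Then there are a ball $V$, a compact set $\Gamma\subset V$, points $a,b\in V\setminus\Gamma$ and $c>0$ with the following properties. Every point of $\Gamma$ separates $a$ from $b$ in $V$, and $\Gamma$ meets at least $2^{cn}$ cubes of $\cQ_n$ for all large $n$.
\end{proposition}

\begin{proof}
\emph{Step 1: a binary tree of necks.} By Lemma \ref{lem:rank}(iii) and Lemma \ref{lem:forest}(i), a neck of sufficiently large rank has two descendants of any prescribed rank or more, on a common level $k$, whose centres are at least $2M2^{-k}$ apart. Iterating, we obtain for any $h$ necks $\sigma_w$ at cubes $Q_w\in\cQ_{j_w}$, indexed by the binary words of length at most $h$. Here $\sigma_{w0}$ and $\sigma_{w1}$ descend from $\sigma_w$, and
\begin{equation}\label{eq:tree}
2^{-j_{wi}}\le\frac{2^{-j_w}}{2M},\qquad MQ_{wi}\subset2Q_w,\qquad MQ_{w0}\cap MQ_{w1}=\varnothing.
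\end{equation}

\emph{Step 2: finitely many types.} Put $\varepsilon:=1/(25L_0)=4L_0/M$, and fix a finite $\varepsilon$-net in $X$. For $w\ne\varnothing$, take a chart $\phi_w$ of $MQ_w$ and a net point $y$ within $\varepsilon$ of $\phi_w(z_{Q_w})$. The image of the chart contains the ball of radius $1/(2L_0)$ about $\phi_w(z_{Q_w})$. Hence
\[
\phi_w(4Q_w)\subset B(y,2\varepsilon),\qquad V:=B(y,10\varepsilon)\subset\phi_w(MQ_w).
\]
For $A\in\sigma_w$, the set $\Theta:=\phi_w(A\cap MQ_w)\cap(V\setminus B(y,3\varepsilon))$ does not depend on $A$. Call $(y,\Theta)$ the \emph{type} of $w$.

By Lemma \ref{lem:uc}, $\Theta$ is determined by its trace on the sphere of radius $3\varepsilon$ about $y$. The indicator of $\phi_w(A\cap MQ_w)$ is constant on balls of radius $\varepsilon$ centred on this sphere. So the number of types is bounded independently of $h$.

By Lemma \ref{lem:forest}(iii), applied to the path from $\sigma_\varnothing$, the function $\one_A$ takes both values at distance $M2^{-j_w}/2$ from $z_{Q_w}$. The chart sends such points outside $B(y,3\varepsilon)$. Lemma \ref{lem:uc} in $\phi_w(MQ_w)$ then shows that the sphere contains points $a\in\Theta$ and $b\notin\Theta$.

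If $h$ exceeds the number of types, there are words $w\ne\varnothing$, $w_0$ and $w_1$ of the same type, where $w_i$ begins with $wi$. Otherwise we could step from each word into a subtree in which its type is absent, and so find a branch with $h$ different types. Fix such words, together with the corresponding $y,V,\Theta,a,b$.

\emph{Step 3: iteration.} By \eqref{eq:tree}, the maps
\[
g_i:=\phi_w\circ\phi_{w_i}^{-1}:V\to B(y,2\varepsilon)\qquad(i=0,1)
\]
are open bi-Lipschitz embeddings with disjoint images and Lipschitz constants at most $L_0^2/(2M)<1/2$. Let $\mathcal E$ be the nonempty class of sets $E\subset V$ with $E\setminus B(y,3\varepsilon)=\Theta$. The relative boundary $\partial_VE$ of each member lies in the compact set $B:=\{x:\rho(x,y)\le3\varepsilon\}$.

Let $A_i$ represent the path from $\sigma_w$ to $\sigma_{w_i}$, and put $F_i:=\phi_w(A_i\cap MQ_w)\cap V$. Since the types agree, both $F_i$ and $g_i^{-1}(F_i)$ belong to $\mathcal E$. By Lemma \ref{lem:forest}(ii), $\partial_VF_i\subset g_i(B)$. For $E\in\mathcal E$, put
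\[
G_i(E):=(F_i\setminus g_i(V))\cup g_i(E).
\]
This set agrees with $F_i$ outside the compact set $g_i(B)$, and with $g_i(E)$ on the open set $g_i(V)$. Therefore $G_i(E)\in\mathcal E$ and $\partial_VG_i(E)=g_i(\partial_VE)$.

By iteration, each set $g_{i_1}\circ\dots\circ g_{i_m}(B)$ contains the relative boundary of a member of $\mathcal E$. It therefore meets every arc from $a$ to $b$ in $V$. So each such arc contains the attractor $\Gamma\subset B(y,2\varepsilon)$ of $g_0,g_1$. Since connected open sets are arcwise connected, every point of $\Gamma$ separates $a$ from $b$ in $V$.

Finally, $g_0(B)$ and $g_1(B)$ are at positive distance, and the $g_i$ are bi-Lipschitz. So for some $\theta>0$ and every $m$, the set $\Gamma$ contains $2^m$ points at mutual distance at least $\theta^m$. This gives the count of cubes.
\end{proof}

\subsection{Proof of the classification theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
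For $p<\infty$, the upper bounds are in Theorem \ref{thm:upper}. The lower bounds are Remark \ref{rem:vol} and Proposition \ref{prop:arc}.

Let $p=\infty$, and suppose that there are at most countably many local cut points. The Cantor set $\Gamma$ of Proposition \ref{prop:cantor} cannot exist, so the forest of necks has bounded rank. Corollary \ref{cor:rank} and Theorem \ref{thm:alloc} give a $W_\infty$-optimal sequence, and Remark \ref{rem:vol} gives the matching lower bound.

Now suppose that there are uncountably many local cut points. The upper bound is again in Theorem \ref{thm:upper}. The paths of these points and Lemma \ref{lem:rank}(i) show that the rank is unbounded, so Proposition \ref{prop:cantor} applies. Condition \eqref{eq:small} holds with $U=V$ for all $x\in\Gamma$ from a fixed level $j_0$ on. For large $n$, the paths of the points of $\Gamma$ therefore give at least $2^{cn}$ different paths of necks from level $j_0$ to level $n$.

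Assume that a sequence satisfies $N\,W_\infty(\mu_N,\mu)^s\le\eta\log N$ for all large $N$. For large $n$, Proposition \ref{prop:pot} then applies with $\lambda=2\eta sn$. By its part (i) and Lemma \ref{lem:pref}, each of our paths has at most $k:=\lceil C_1\eta n\rceil$ non-preferred steps. A path is determined by its first neck, the positions of these steps, and the children chosen there. For small $\eta$ we obtain
\[
2^{cn}\lesssim\sum_{i\le k}\binom niC_2^i\le\Bigl(\frac{eC_2n}k\Bigr)^k,
\]
where $C_1$ and $C_2$ depend only on the space. As $n\to\infty$, this forces $C_1\eta\log(eC_2/(C_1\eta))\ge c\log2$. This is false once $\eta$ is below a positive constant depending only on the space, which proves the lower bound.
\end{proof}

\appendix
\section{The one-dimensional obstruction}\label{app}

Hal\'asz's theorem \cite{Ha} states that any $m$ points of $[0,1]^2$ satisfy
\[
\int_0^1\!\!\int_0^1\bigl|\#\{\text{points in }[0,u]\times[0,v]\}-muv\bigr|\,\mathrm du\,\mathrm dv\gtrsim\sqrt{\log m}.
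\]

\begin{proof}[Proof of Proposition \ref{prop:arc}]
Let $\gamma$ be a free arc. The distribution function of $\mu$ along $\gamma$ is a homeomorphism $t:\gamma\to(0,\mu(\gamma))$ that carries $\mu$ to Lebesgue measure. Fix a nondegenerate compact interval $J$ in its range. If $t(x)\in J$ and $\rho(x,y)$ is small, then $B(x,2\rho(x,y))$ is a connected subset of $\gamma$. Hence $|t(x)-t(y)|\lesssim\rho(x,y)^s$.

Let $f$ be $1$-Lipschitz and vanish outside $J$. Then $f\circ t$, extended by zero, has increments $O(\rho(x,y)^s)$ on all of $X$. With $\Delta_N(u):=D_N(t^{-1}(0,u])$, integration by parts gives
\[
\Bigl|\int_Jf'(u)\Delta_N(u)\,\mathrm du\Bigr|\lesssim N\,W_p(\mu_N,\mu)^s.
\]
Here $f'$ can be any measurable function on $J$ with mean zero and modulus at most $1$. Putting $\lambda_T:=\max_{N\le T}N\,W_p(\mu_N,\mu)^s$, we get by duality
\[
\int_J\!\int_J|\Delta_N(u)-\Delta_N(v)|\,\mathrm du\,\mathrm dv\lesssim\lambda_T\qquad(N\le T).
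\]
By averaging, there are $a$ in the first third of $J$ and $b$ in the last third such that
\[
|\Delta_T(b)-\Delta_T(a)|+\frac1T\sum_{N\le T}\int_J|\Delta_N(u)-\Delta_N(a)|\,\mathrm du\lesssim\lambda_T.
\]
Consider the points $\bigl(i/T,\,(t(x_i)-a)/(b-a)\bigr)$ for those $i\le T$ with $x_i\in t^{-1}(a,b]$. Their number is $m=T(b-a)+O(\lambda_T)$, and their discrepancy at $(u,v)$ equals
\[
\Delta_{\lfloor uT\rfloor}\bigl(a+v(b-a)\bigr)-\Delta_{\lfloor uT\rfloor}(a)+O(1+\lambda_T).
\]
Let $T$ be large. If $\lambda_T\le\sqrt{\log T}$, then $m\simeq T$, and Hal\'asz's theorem gives $1+\lambda_T\gtrsim\sqrt{\log T}$. So $\lambda_T\gtrsim\sqrt{\log T}$ in either case. The indices $N\le T$ at which $\lambda_T$ is attained tend to infinity with $T$, and they satisfy the required bound.
\end{proof}

\end{document}
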